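# Near-Optimal Proximal Methods for Every Sampling Scheme in Non-convex Non-smooth Regularized Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic proximal methods for non-convex non-smooth regularized learning can draw their mini-batches from an arbitrary distribution, called a sampling. Samplings are usually compared through upper bounds built from their pairwise inclusion probabilities. We ask how many mini-batches of a given sampling are actually needed to find an $\epsilon$-stationary point. We answer this for every sampling and for all Lipschitz and smoothness constants of the components, up to a polylogarithmic change in $\epsilon$. The answer depends on one geometric quantity: the time until the span of the sampled vectors comes close to the mean of all vectors. The lower bound holds for all randomized algorithms. The upper bound is attained by a single proximal method, which can learn what it needs about the sampling from observed index sets. As a consequence, two samplings can share all inclusion probabilities up to any fixed order and still differ in complexity by a factor $\tilde\Omega(n^{1/4})$.

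**Index Terms:** Proximal methods, arbitrary sampling, oracle complexity, lower bounds.

## I. Introduction

Sparse models are often fitted by adding a non-convex penalty, such as $l_p$ with $0\le p<1$, to a smooth empirical loss. This leads to the problem

$$\min_{x\in\mathbb R^d}F(x):=f(x)+r(x)=\frac1n\sum_{i=1}^nf_i(x)+r(x),\tag{1}$$

where each $f_i$ is smooth and $r$ may be non-convex and non-smooth. The usual target is an $\epsilon$-stationary point, that is, a point with $\operatorname{dist}(0,\hat\partial F(x))\le\epsilon$.

Xu, Jin and Yang [2] showed that stochastic proximal methods with uniform sampling reach such a point at the rates known for $r=0$. Liang et al. [1] extended these methods to arbitrary sampling, following Horváth and Richtárik [3]. Their bounds for ProxSGD-AS, ProxSARAH-AS and ProxSPIDER-AS depend on the sampling only through the matrix $\mathbf P$ of pairwise inclusion probabilities, and they use these bounds to rank sampling schemes. For $r=0$, Tyurin et al. [4] obtained sharper upper bounds for general unbiased estimators.

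A ranking of upper bounds need not be a ranking of samplings. The difference matters when the sampling is imposed, for instance by device availability or by the layout of stored data. A large bound may then reflect either a poor sampling or a poor use of it. We therefore ask:

> *Given a sampling, what is the least number of its mini-batches with which any method can solve (1)? Does $\mathbf P$ determine this number?*

To our knowledge, existing lower bounds do not address this question. They concern either a worst-case stochastic oracle [6] or a free choice of indices [7].

### A. Contributions

- We define the *spanning time* of a sampling and show that it determines the minimax complexity of (1), up to a polylogarithmic change in $\epsilon$ (Theorem 3.2). Correlations within a mini-batch are unrestricted, and so are the problem constants.
- We give a method, ProxSPAN, that attains this complexity for every regularizer with a proximal mapping. It does not need $\mathbf P$, or even its diagonal, as an input.
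- We prove the lower bound with a new chain function whose gradient is only polylogarithmic in its length. For $n=1$, it shows that the bound $\Omega(L\Delta/\epsilon^2)$ already holds for gradients of size $O(\epsilon\log^{3/2}(L\Delta/\epsilon^2))$. The standard chain [5] has gradients of order $\sqrt{L\Delta}$.
- We show that independent sampling is near-optimal among all samplings with the same marginals. We also show that $\mathbf P$ does not determine the complexity: a nearly best and a nearly worst sampling of size $\sqrt n$ can have the same $\mathbf P$.

### B. Other related work

**Variance reduction.** Our gradient recursion descends from SARAH [8] and SPIDER [9]. Nested reference points appear in [10], and binary-tree schedules in [11], [12]. Weights that depend on the whole mini-batch were used for SAGA in [13].

**Estimation under a sampling design.** Chen, Valiant and Valiant [14] compute near-optimal linear estimators of a mean by semidefinite programming, and Brown-Cohen [15] does so by online gradient methods. Our calibration step adapts their approach and adds a stopping rule. Aronow and Lopatto [16] prove that independent sampling is minimax for unbiased estimation with bounded scalar outcomes.

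**Lower bounds.** Randomly embedded chains come from Carmon et al. [5], and the oracle with several simultaneous queries from Arjevani et al. [6]. The closest result is that of Peng, Tang and Jia [7], who prove $\Omega(n+\sqrt nL\Delta/\epsilon^2)$ for equal smoothness constants and freely chosen indices. We use their idea of hiding each link of the chain in the average of all components. In our setting the hiding must be fitted to the sampling, and all gradients must stay bounded.

## II. Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\bar u=\frac1n\sum_iu_i$. The symbol $\wedge$ denotes the entrywise minimum, $\Pi$ a Euclidean projection, and $\hat\partial$ the Fréchet subdifferential. The letters $c,C$ denote positive absolute constants. We assume that

$$\operatorname{prox}_{\eta r}(x)\in\arg\min_y\Big\{r(y)+\frac1{2\eta}\|y-x\|^2\Big\}$$

exists, and we allow any measurable selection.

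A *sampling* $\mathbb S$ is a distribution on subsets of $[n]$. We assume that it is proper, meaning that $p_i=\Pr(i\in S)>0$ for all $i$. We access (1) through a mini-batch version of the incremental first-order oracle (IFO) [18].

**Definition 1 (Round complexity).** Fix $K\ge2$. In round $j$, an independent batch $S_j\sim\mathbb S$ is shown to the algorithm. The algorithm chooses at most $K$ points. It then receives $(f_i(x),\nabla f_i(x))$ for each chosen $x$ and each $i\in S_j$. It may be randomized, and it knows $\mathbb S$, $r$ and all constants below.

Let $\mathcal N(\epsilon)$ be the least $N$ such that, in every dimension, some $N$-round algorithm outputs an $\epsilon$-stationary point with probability at least $2/3$ on every instance.

With $b=E|S|$, a round costs at most $Kb$ IFO calls in expectation. None of our bounds depends on $K$.

### A. Assumptions

We use the assumptions of [1].

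**Assumption 1.** There are vectors $G,L\in(0,\infty)^n$ and a number $\Delta>0$ such that:

1. $\|\nabla f_i(x)\|\le G_i$ for all $x$ and $i$;
2. $\nabla f_i$ is $L_i$-Lipschitz for all $i$;
3. $F(0)-\inf F\le\Delta$.

We set $\tilde L=\frac1n\sum_iL_i$ and $\ell=\log_2(2+\tilde L\Delta/\epsilon^2)$.

## III. Sampling Techniques

Let $U_j=S_1\cup\dots\cup S_j$, with $U_0=\emptyset$.

**Definition 2 (Spanning time).** For vectors $u_1,\dots,u_n\in\mathbb R^n$, let

$$N(u)=\min\big\{j\ge0:\operatorname{dist}\big(\bar u,\operatorname{span}\{u_i:i\in U_j\}\big)\le1\big\}.$$

For $\beta\in(0,\infty)^n$, the spanning time of $\mathbb S$ is

$$\tau(\beta)=\sup\{E\,N(u):\ \|u_i\|\le\beta_i\text{ for all }i\}.$$

The function $\tau$ is nondecreasing. It is zero if $\bar\beta\le1$ and at least one otherwise. It never exceeds $\tau_\infty$, the expected time until $U_j=[n]$. Define

$$\Lambda(\epsilon)=\sup_{s>0}\frac1s\,\tau\Big(\frac G\epsilon\wedge sL\Big),\qquad \Phi(\epsilon)=\tau\Big(\frac G\epsilon\Big)+\Lambda(\epsilon)\frac{\Delta}{\epsilon^2}.\tag{2}$$

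Up to constants, the first term of $\Phi$ is the price of estimating one gradient. The second is the price of following the gradient along a path of length $\Delta/\epsilon$, using the least favorable step length $s\epsilon$.

Let $\mathbf P_{ii'}=\Pr(\{i,i'\}\subset S)$. We call $\mathbb S$ *negatively correlated* if $\mathbf P_{ii'}\le p_ip_{i'}$ for $i\ne i'$. Both schemes studied in [1] have this property.

**Standard uniform sampling.** The batch is a uniformly random subset of size $b$.

**Independent sampling.** The events $\{i\in S\}$ are independent.

The next lemma gives tools for evaluating $\tau$. Complete proofs of all results are in the Appendix.

**Lemma 3.1.**

(a) For every $u$, we have $E[N(u)^2]\le2(E\,N(u))^2$. For every integer $j\ge1$, we have $E\,N(u)\le j/\Pr(N(u)\le j)$.

(b) If $\mathbf P-pp^\top\preceq\operatorname{Diag}(p_1v_1,\dots,p_nv_n)$, then $\tau(\beta)\le2+\frac4{n^2}\sum_iv_i\beta_i^2/p_i$.

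(c) Let $\mathbb S$ be negatively correlated and put $\pi_i=1-(1-p_i)^j$. Then $\frac1n\sum_{i\in U_j}u_i/\pi_i$ is an unbiased estimator of $\bar u$, with variance at most $\frac2{n^2}\sum_i\|u_i\|^2/(e^{jp_i}-1)$.

(d) Suppose that $[n]$ is split into $m$ sets of size at least $n/(2m)$, and that every batch meets at most $k$ of them. Then $\tau(4\sqrt m\,\mathbf 1)\ge3m/(4k)$.

**Theorem 3.2 (Complexity of an arbitrary sampling).** Under Assumption 1, for every proper sampling and every $\epsilon>0$,

$$c\,\Phi\big(C\ell^{3/2}\epsilon\big)\ \le\ \mathcal N(\epsilon)\ \le\ C\,\Phi\big(\epsilon/(C\ell)\big).$$

Moreover, let $\Lambda_0=\sup_{s>0}\tau(sL)/s$. For all sufficiently small $\epsilon$,

$$c\,\Lambda_0\frac{\Delta}{\epsilon^2}\ \le\ \mathcal N(\epsilon)\ \le\ C\log^2(2\tau_\infty)\,\Lambda_0\frac{\Delta}{\epsilon^2}.\tag{3}$$

Section IV gives the upper bound and Section V the lower bound.

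**Remark 1.** Let $Q=\sum_iv_iL_i^2/(p_in^2)$ and $Q'=\sum_iv_iG_i^2/(p_in^2)$, as in [1]. Lemma 3.1(b) gives $\Lambda(\epsilon)\le2\tilde L+4\sqrt{QQ'}/\epsilon$. Thus (2) contains the SPIDER-type rate that can be derived from $\mathbf P$.

**Remark 2.** Methods that use several samplings, such as a mini-batch and the full batch, also fit the model. Suppose that a draw from $\mathbb S_a$ has price $c_a\ge1$, for $a\in[m]$. Let $\mathbb S$ follow $\mathbb S_a$ with probability $1/(mc_a)$ and be empty otherwise. One round of $\mathbb S$ has expected price one, and a draw from $\mathbb S_a$ arrives after $mc_a$ rounds in expectation. Expected costs in the two models therefore agree within a factor $m$.

## IV. The ProxSPAN with Arbitrary Sampling

In Definition 2, the best linear combination may depend on the vectors $u_i$. An algorithm must choose its weights without knowing the unsampled vectors. Algorithm 1 does this at the cost of a constant factor in accuracy.

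Let $\mathcal K=\{\Sigma\succeq0:\Sigma_{ii}\le1\text{ for all }i\}$. Given $\beta$ and weights $\theta\in\mathbb R^n$, define $w(\theta)_i=\beta_i(1-\theta_i)/n$.

> **Algorithm 1: Estimating a mean for the profile $\beta$**
>
> **Pool**$(\Sigma)$. Draw fresh batches, possibly none, until some $\theta$ supported on their union satisfies $w(\theta)^\top(\Sigma+I)w(\theta)\le2$. Return the minimizing $\theta$.
>
> **Calibrate**$(M)$. Set $\Sigma_1=0$. For $k=1,\dots,M$, let $w_k=w(\text{Pool}(\Sigma_k))$ and $\Sigma_{k+1}=\Pi_{\mathcal K}(\Sigma_k+\frac12w_kw_k^\top)$.
>
> **Est**$_\beta(a_1,\dots,a_n)$. Draw $k$ uniformly from $[M]$. Run $\theta=\text{Pool}(\Sigma_k)$, reading $a_i$ for each sampled $i$. Return $\frac1n\sum_i\theta_ia_i$.

Calibration uses only index sets. If $\mathbb S$ is known, they can be simulated and cost no rounds.

ProxSPAN uses Est inside a recursive gradient estimator. For $t\ge1$, let $t^-$ be obtained from $t$ by clearing its lowest nonzero binary digit.

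> **Algorithm 2: ProxSPAN**
>
> **Require:** accuracy $\epsilon$ and an integer $h\ge0$ such that $h=0$ or $2^h\le192\tilde L\Delta/\epsilon^2$.
>
> 1. Set $m=h+1$, $\sigma=\epsilon/(25m)$, $\rho=\epsilon/\tilde L$, $\eta=1/(2\tilde L)$, $\mathcal J=\lceil96\tilde L\Delta/(2^h\epsilon^2)\rceil$, $T=2^h\mathcal J$ and $x_0=0$.
> 2. Run Calibrate$(2mn^2)$ for each of the $2m$ profiles $\beta^j=(2G\wedge2^j\rho L)/\sigma$, $0\le j\le2h$, and $\beta^\infty=2G/\sigma$.
> 3. For $t=0,\dots,T-1$:
>    - If $2^h$ divides $t$, set $\mathcal V_t=\text{Est}_{\beta^\infty}\big((\nabla f_i(x_t))_i\big)$.
>    - Otherwise, take the least $j\in\{0,\dots,2h\}$ with $\|x_t-x_{t^-}\|\le2^j\rho$, or $j=\infty$ if there is none. Set $\mathcal V_t=\mathcal V_{t^-}+\text{Est}_{\beta^j}\big((\nabla f_i(x_t)-\nabla f_i(x_{t^-}))_i\big)$.
>    - Set $x_{t+1}=\operatorname{prox}_{\eta r}(x_t-\eta\mathcal V_t)$.
> 4. Return $x_R$, with $R$ uniform on $[T]$.

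### A. Unified analysis of ProxSPAN

**Lemma 4.1.** Suppose that $J$ profiles are calibrated with $M=Jn^2$. There is a function $\kappa$ of the calibration, with $E\kappa\le6$, such that the following holds for each of these profiles. Whenever $\|a_i\|\le\sigma\beta_i$ for all $i$,

$$E\big[\|\text{Est}_\beta(a)-\bar a\|^2\ \big|\ \text{calibration}\big]\le\kappa\sigma^2.$$

Every call of Pool draws at most $\tau(\beta)$ batches in expectation.

**Theorem 4.2 (Convergence and complexity of ProxSPAN).** Under Assumption 1, Algorithm 2 satisfies $E[\operatorname{dist}(0,\hat\partial F(x_R))^2]\le\epsilon^2$. It queries at most two points per round. After calibration, its expected number of rounds is at most

$$2\mathcal J\,\tau\Big(\frac{50mG}\epsilon\Big)+9600\,m^2\,\Lambda\Big(\frac\epsilon{50m}\Big)\frac\Delta{\epsilon^2}.\tag{4}$$

Calibration uses at most $4m^2n^2\tau(50mG/\epsilon)$ index sets in expectation, and no IFO calls.

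*Proof Sketch.* Each $\mathcal V_t$ is a sum of at most $m$ estimates, so its error is $O(m\sigma)$. The proximal descent inequality then gives stationarity and bounds the length of the path. By (2), the cost of an estimate is at most proportional to the distance it covers, and each step of the path is covered at most $h$ times. ∎

## V. The Lower Bound with Arbitrary Sampling

A standard chain adds one term per link. Many links can then be active together, and the gradient grows like the square root of the length. This can violate Assumption 1. We instead locate the current link by a smoothed binary search.

Take a complete binary tree of height $h$. Number its internal nodes $1,\dots,2^h-1$ and its leaves $1,\dots,2^h$, both from left to right. Leaf $t$ is then the last leaf of the left subtree of node $t$, and leaf $t+1$ is the first leaf of its right subtree. The odd nodes are those of height one. For $k\in[h]$, set

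$$\mu_k=\min\{h,2^{k/4}\},\qquad R_k=2^{k+2}/\mu_k,\qquad B_1=50,\qquad B_{k+1}=2B_k+6R_k.$$

Write $R(t)=R_k$ when node $t$ has height $k$. Note that $R_k\ge4$ and $R_1\le8$.

Fix smooth nondecreasing functions $q,g,\phi$ with bounded first and second derivatives, such that:

- $q=0$ on $[-\frac12,\frac12]$, $q'\le1$, and $q'=1$ outside $(-1,1)$;
- $g=0$ on $(-\infty,\frac14]$ and $g=1$ on $[\frac12,\infty)$;
- $\phi(z)=z$ on $[-24,24]$, and $|\phi|\le25$.

Fix also a smooth 1-Lipschitz radial map $\chi:\mathbb R^D\to\mathbb R^D$ with $\chi(y)=y$ for $\|y\|\le2$ and $\|\chi\|\le3$. We take its second derivative to be bounded independently of $D$.

The variable $y$ has one block $y_t\in\mathbb R^D$ per node. Given unit vectors $c_t\in\mathbb R^D$, put

$$\hat y_t=R(t)\,\chi\big(y_t/R(t)\big),\qquad z_t=\langle c_t,\hat y_t\rangle,\qquad g_t=g\big(z_t/R(t)\big).$$

Leaf $t<2^h$ has value $\phi(z_t)$, and the last leaf has value $0$. A node $t$ of height $k$, whose left and right children have values $\Psi^-$ and $\Psi^+$, has value

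$$q(z_t)+(1-g_t)\,\Psi^-+g_t\,(\Psi^++B_k).\tag{5}$$

Let $\Psi$ be the value of the root. Consider a walk from the root that turns right at node $s$ with probability $g_s$. Let $\lambda_t$ be its probability of reaching node $t$, and $\lambda_t'$ its probability of reaching leaf $t$.

### A. Unified analysis of the hard instance

**Lemma 5.1.** There is an absolute constant $C_1$ such that, as a function of $y$, $\Psi$ is $C_1$-smooth, $\|\nabla\Psi\|\le C_1h^{3/2}$, and $\sup\Psi-\inf\Psi\le C_12^h$. Moreover, $\zeta_t:=\partial\Psi/\partial z_t$ satisfies

$$\lambda_tq'(z_t)+\lambda_t'\phi'(z_t)\le\zeta_t\le C_1R(t).\tag{6}$$

Let $\mathcal B=\{y:\|y_t\|\le R(t)\text{ for all }t\}$, $\Gamma=C_1h^{3/2}+1$ and $C_0=C_1+1$. Define

$$W(y)=\min_{y'}\Big\{\Gamma\operatorname{dist}(y',\mathcal B)+\frac{C_0}2\|y-y'\|^2\Big\},\qquad H=W-\Psi.$$

**Lemma 5.2.** If $\|\nabla H(y)\|<\frac12$, then $z_{2^h-1}>2$.

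The next lemma turns a mean that is hard to approximate into a direction that is hard to find.

**Lemma 5.3.** Suppose that $\tau(\beta)>0$. There are families $u',u$ and a unit vector $e$ such that $E\,N(u')\ge\tau(\beta)/2$, $\|u_i\|\le100\beta_i$ and $\bar u=e$. In addition, whenever $j<N(u')$, the subspace $V=\operatorname{span}\{u_i:i\in U_j\}$ satisfies $\|\Pi_Ve\|\le1/100$.

Let $O_t:\mathbb R^n\to\mathbb R^D$ be linear isometric embeddings. Put $c_t=O_te$ and $\omega_i=\beta_i/\bar\beta$, and define the components

$$H_i=\omega_iH-\sum_{t\text{ odd}}\lambda_t'\,\big\langle O_t(u_i-\omega_ie),\hat y_t\big\rangle.\tag{7}$$

**Lemma 5.4.** There is an absolute constant $C_2\ge1$ such that:

(a) $\frac1n\sum_iH_i=H$ and $H(0)-\inf H\le C_22^h$.

(b) $H_i$ is $C_2\beta_i$-smooth and $\|\nabla H_i\|\le C_2h^{3/2}\beta_i$.

(c) For odd $t$, there is a function $H_i^{[t]}$, determined by $O_1,\dots,O_{t-1}$ and $O_tu_i$, that equals $H_i$ on the open set $\{y:|z_s|<\frac12\text{ for all }s\ge t\}$.

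**Theorem 5.5 (Lower bound for an arbitrary sampling).** Under Assumption 1,

$$\mathcal N(\epsilon)\ge\max\Big\{\frac14\tau\Big(\frac G{400\epsilon}\Big),\ c\,\Lambda\big(C\ell^{3/2}\epsilon\big)\frac\Delta{\epsilon^2}\Big\}.$$

The hard instances use only $r=0$ or a ridge regularizer.

*Proof Sketch.* Choose the $O_t$ at random. By Lemmas 5.3 and 5.4(c), an algorithm cannot pass an odd node until the batches drawn at that node nearly span the mean of $u'$. By Lemma 5.2, it must pass all $2^{h-1}$ odd nodes. We rescale the instance and optimize the link length. ∎

**Remark 3.** Theorem 4.2 allows a non-convex $r$, while Theorem 5.5 uses a convex one. So for every sampling, non-convexity of the regularizer costs no more than the logarithmic factors in Theorem 3.2.

## VI. Comparison of Sampling Schemes

### A. Uniform sampling

**Corollary 6.1 (Complexity with uniform sampling).** Suppose that $G_i=G_0\ge4\epsilon$ and $L_i=L_0$ for all $i$. Standard uniform sampling of size $b$ has

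$$\Lambda(\epsilon)=\Theta\Big(L_0+\frac{L_0}b\min\Big\{\sqrt n,\frac{G_0}\epsilon\Big\}\Big).$$

This recovers the rates of gradient descent, SARAH and SPIDER from the single formula (2).

### B. Independent sampling

**Theorem 6.2 (Near-optimality of independent sampling).** Let $\mathbb S$ be any proper sampling. Let $\mathbb S^-$ be a negatively correlated sampling with the same marginals, for example the independent one. Then, for all $G,L,\Delta,\epsilon$,

$$\Phi_{\mathbb S^-}(17\epsilon)\le6\ln(4n)\,\Phi_{\mathbb S}(\epsilon).$$

By Theorem 3.2, this compares the best possible algorithms for the two samplings.

### C. Samplings with the same probability matrix

**Theorem 6.3 (Inclusion probabilities do not determine complexity).** For each $k\ge2$ there is a constant $A_k$ with the following property. Let $n=b^2\ge4$ and $L_i=L_0$ for all $i$. There are two samplings $\mathbb S_1,\mathbb S_2$ of fixed size $b$, with uniform marginals, that agree on $\Pr(I\subset S)$ for all $|I|\le k$. Yet, for all sufficiently small $\epsilon$,

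$$\mathcal N_{\mathbb S_1}(\epsilon)\le A_k\log^2n\,\frac{L_0\Delta}{\epsilon^2},\qquad \mathcal N_{\mathbb S_2}(\epsilon)\ge\frac{n^{1/4}}{A_k}\,\frac{L_0\Delta}{\epsilon^2}.$$

**Remark 4.** Up to logarithms, this is the largest possible gap among samplings of size $b=\sqrt n$ with uniform marginals. Every such sampling has $\Lambda_0\ge L_0$ and $\tau_\infty\le Cb\log n$. By Cauchy–Schwarz, it also admits $v_i=b$ in Lemma 3.1(b), so $\tau(\beta\mathbf 1)\le2+4\beta^2$. Hence $\Lambda_0\le Cn^{1/4}\sqrt{\log n}\,L_0$.

## VII. Conclusion

The number of mini-batches needed to solve (1) is governed by the spanning time of the sampling. One proximal method comes within logarithmic factors of it for every sampling, and no formula in $\mathbf P$ alone can describe it.

The results have three limits. First, the logarithmic gaps remain open, and where $\Phi$ jumps, a logarithmic change in $\epsilon$ can matter. Second, the lower bound needs high dimension and assumes that the queries within a round are simultaneous. Third, calibration solves polynomially many semidefinite programs of order $n$, so ProxSPAN is not yet a practical method for very large $n$. A cheaper calibration, and samplings that are correlated over time, are natural next questions.

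# Appendix

## A. Sampling Techniques

**Proof of Lemma 3.1.**

(a) Write $N=N(u)$. If $j+j'$ batches do not suffice, then neither the first $j$ nor the last $j'$ suffice. By independence,

$$\Pr(N>j+j')\le\Pr(N>j)\Pr(N>j').$$

Therefore

$$EN^2=\sum_{j\ge0}(2j+1)\Pr(N>j)\le2\sum_{j,j'\ge0}\Pr(N>j+j')\le2(EN)^2.$$

Similarly, $EN\le j\sum_{k\ge0}\Pr(N>j)^k=j/\Pr(N\le j)$.

(b) The estimator $\frac1n\sum_{i\in S}u_i/p_i$ is unbiased. Applying the matrix inequality to each coordinate bounds its variance by $\nu=n^{-2}\sum_iv_i\beta_i^2/p_i$, as in [3]. The average of $j$ copies lies in the sampled span, so $\Pr(N>j)\le\nu/j$. Now use (a) with $j=\max\{1,\lceil2\nu\rceil\}$.

(c) We have $\Pr(i\in U_j)=\pi_i$, which gives unbiasedness. For $i\ne i'$,

$$\Pr(i,i'\notin U_j)=(1-p_i-p_{i'}+\mathbf P_{ii'})^j\le(1-\pi_i)(1-\pi_{i'}).$$

So the covariance matrix of the indicators of $U_j$ has the form $X-Y$. Here $X=\operatorname{Diag}(\pi_i(1-\pi_i))$ and $Y$ has nonnegative entries. Since $X-Y\succeq0$, every $x$ satisfies $-x^\top Yx\le|x|^\top Y|x|\le x^\top Xx$. Thus $X-Y\preceq2X$. The claim follows from $(1-\pi_i)/\pi_i\le1/(e^{jp_i}-1)$.

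(d) For $i$ in the $a$-th set, let $u_i$ be $4\sqrt m$ times the $a$-th basis vector. Each set not yet met contributes at least $4/m$ to the squared distance in Definition 2. So at least $3m/4$ sets must be met. ∎

## B. ProxSPAN with Arbitrary Sampling

**Proof of Lemma 4.1.** For a family with $\|u_i\|\le\beta_i$, let $\Sigma(u)_{ii'}=\langle u_i,u_{i'}\rangle/(\beta_i\beta_{i'})$. These matrices are exactly the elements of $\mathcal K$, and

$$\Big\|\bar u-\frac1n\sum_i\theta_iu_i\Big\|^2=w(\theta)^\top\Sigma(u)\,w(\theta).\tag{8}$$

If $\Sigma\in\mathcal K$, then $(\Sigma+I)/2=\Sigma(u)$ for some such $u$. By (8), Pool$(\Sigma)$ stops after exactly $N(u)$ batches, which proves the last claim. Its output satisfies $w^\top\Sigma w\le2$ and $\|w\|^2\le2$.

We now use the online gradient argument of [17]. For every $\Sigma\in\mathcal K$, nonexpansiveness of the projection gives

$$\|\Sigma_{k+1}-\Sigma\|_F^2\le\|\Sigma_k-\Sigma\|_F^2+w_k^\top(\Sigma_k-\Sigma)w_k+1.$$

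Summing over $k$ and using $\|\Sigma\|_F\le n$, we get $\sum_kw_k^\top\Sigma w_k\le n^2+3M\le4M$.

Let $A(\Sigma)$ be the mean of $ww^\top$ in a fresh call of Pool$(\Sigma)$. Then $Z=\sum_k(A(\Sigma_k)-w_kw_k^\top)$ is a sum of martingale differences, so $E\|Z\|_F^2\le4M$. By (8), the conditional mean squared error of Est is

$$\frac{\sigma^2}M\sum_k\big\langle\Sigma(a/\sigma),A(\Sigma_k)\big\rangle\le\sigma^2\Big(4+\frac nM\|Z\|_F\Big).$$

Let $\kappa$ be the largest value of the last bracket over the $J$ profiles. Then $E\kappa\le4+\frac nM\sqrt{4JM}=6$. ∎

**Proof of Theorem 4.2.** Put $e_t=\mathcal V_t-\nabla f(x_t)$ and $d_t=x_{t+1}-x_t$.

*Gradient error.* The input of each call of Est is fixed before its batches are drawn. By Assumption 1, it satisfies $\|a_i\|\le\sigma\beta_i^j$. Each call therefore has mean squared error at most $6\sigma^2$. The sequence $t,t^-,(t^-)^-,\dots$ reaches a multiple of $2^h$ within $h$ steps, so $e_t$ is a sum of at most $m$ such errors. Hence $E\|e_t\|^2\le6m^2\sigma^2$.

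*Descent.* This step follows [2] and [1]. The definition of the proximal mapping gives

$$r(x_{t+1})+\langle\mathcal V_t,d_t\rangle+\tilde L\|d_t\|^2\le r(x_t).$$

Adding the smoothness inequality for $f$ and using Young's inequality,

$$F(x_{t+1})-F(x_t)\le-\langle e_t,d_t\rangle-\frac{\tilde L}2\|d_t\|^2\le\frac{\|e_t\|^2}{\tilde L}-\frac{\tilde L}4\|d_t\|^2.$$

Summing over $t$ gives

$$\frac{\tilde L^2}T\sum_tE\|d_t\|^2\le\frac{4\tilde L\Delta}T+24m^2\sigma^2\le\epsilon^2.\tag{9}$$

By Fermat's rule, $\nabla f(x_{t+1})-\mathcal V_t-d_t/\eta\in\hat\partial F(x_{t+1})$. This vector has norm at most $\|e_t\|+3\tilde L\|d_t\|$, whose square is at most $4\|e_t\|^2+12\tilde L^2\|d_t\|^2$. Therefore

$$E[\operatorname{dist}(0,\hat\partial F(x_R))^2]\le312m^2\sigma^2+\frac{48\tilde L\Delta}T\le\epsilon^2.$$

*Number of rounds.* If $h=0$, there are only $\mathcal J$ calls, all with profile $\beta^\infty$, and (4) holds. Let $h\ge1$, so that $T\le192\tilde L\Delta/\epsilon^2$.

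For $t$ not divisible by $2^h$, put $\delta_t=\|x_t-x_{t^-}\|$. The intervals $[t^-,t]$ have $h$ possible lengths, and those of equal length do not overlap. By (9),

$$E\sum_t\delta_t\le h\,E\sum_t\|d_t\|\le hT\rho.$$

A call with finite $j$ has $2^j\rho\le\rho+2\delta_t$. By (2), its conditional expected cost is at most

$$\tau(\beta^j)\le\Lambda(\sigma/2)\,\frac{\rho+2\delta_t}\sigma.$$

In expectation, these calls together cost at most $\Lambda(\sigma/2)(1+2h)T\rho/\sigma\le50m^2\Lambda(\sigma/2)T/\tilde L$. This gives the second term of (4).

The profile $\beta^\infty$ is used at the $\mathcal J$ multiples of $2^h$ and whenever $\delta_t>4^h\rho$. Its expected number of uses is at most $\mathcal J+hT/4^h\le2\mathcal J$. This gives the first term of (4).

Finally, calibration makes $4m^2n^2$ calls of Pool, each with a profile at most $\beta^\infty$. ∎

## C. The Lower Bound with Arbitrary Sampling

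**Proof of Lemma 5.1.**

*Range.* We have $|z_t|\le3R(t)$. By induction on (5), all values at height $k$ lie in one interval of length $B_{k+1}$. Since $\sum_{k\le h}1/\mu_k\le1+\sum_{k\ge1}2^{-k/4}\le7$,

$$B_{k+1}=2^k\Big(50+24\sum_{j\le k}\frac1{\mu_j}\Big)\le C2^k.$$

At a node of height $k$, it also follows that $0\le\Psi^++B_k-\Psi^-\le2B_k$.

*Partial derivatives.* The variable $z_t$ enters only at node $t$ and leaf $t$. Hence

$$\zeta_t=\lambda_t\Big[q'(z_t)+\frac{g'(z_t/R_k)}{R_k}(\Psi^++B_k-\Psi^-)\Big]+\lambda_t'\phi'(z_t).$$

All terms are nonnegative, and $B_k/R_k\le C\mu_k\le CR_k$. This proves (6).

*Gradient and Hessian.* Fix a unit direction $v=(v_t)$. Let $\nu_k$ be the largest $\|v_t\|$ among nodes of height $k$, so that $\sum_k\nu_k^2\le1$. Dots denote derivatives along $v$. At height $k$ we have $|\dot z_t|\le\nu_k$ and $|\ddot z_t|\le C\nu_k^2/R_k$. Hence $|\dot g_t|\le C\nu_k/R_k$ and $|\ddot g_t|\le C/R_k^2$.

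Let $a_k$ and $a_k'$ be the largest absolute first and second derivatives along $v$ of a value at height $k$. Then $a_0,a_0'\le C$. Since (5) takes a convex combination of the children,

$$a_k\le a_{k-1}+C\mu_k\nu_k,\qquad a_k'\le a_{k-1}'+C\Big(\nu_k^2+\frac{a_{k-1}}{R_k}+\frac{B_k}{R_k^2}\Big).\tag{10}$$

Cauchy–Schwarz gives $a_k\le C(\sum_{j\le k}\mu_j^2)^{1/2}\le C\min\{h^{3/2},2^{k/4}\}$. Since $R_k\ge2^{3k/4}$, the last two terms in (10) are at most $C2^{-k/2}$. Summing over $k$ gives $a_h'\le C$. ∎

**Proof of Lemma 5.2.** The function $W$ is the Moreau envelope of a convex $\Gamma$-Lipschitz function. It is therefore $C_0$-smooth and $\Gamma$-Lipschitz. Its gradient is

$$\nabla W(y)=\min\{C_0,\Gamma/\operatorname{dist}(y,\mathcal B)\}\,(y-\Pi_{\mathcal B}y).$$

Suppose that $\|\nabla H(y)\|<\frac12$. Then $\|\nabla W(y)\|<\Gamma$, so the minimum equals $C_0$. If $\|y_t\|\ge2R(t)$, then (6) shows that block $t$ of $\nabla H$ has norm at least $(C_0-C_1)R(t)\ge4$. Thus $\|y_t\|<2R(t)$ for every $t$. Consequently $z_t=\langle c_t,y_t\rangle$ and

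$$\nabla_tH=\alpha_ty_t-\zeta_tc_t,$$

where $\alpha_t\ge0$, and $\alpha_t=0$ unless $\|y_t\|>R(t)$.

We claim that

$$\zeta_t\ge1\quad\Longrightarrow\quad z_t>R(t)/2.\tag{11}$$

Indeed, suppose that $z_t\le R(t)/2$. Then either $\alpha_t=0$ or the angle between $y_t$ and $c_t$ is at least $60^\circ$. In both cases $\|\nabla_tH\|\ge\zeta_t\sqrt3/2$, which forces $\zeta_t<1$.

Now descend from the root, and consider a node with $\lambda_t=1$. If $|z_t|<1$, then $g_t=0$. If $|z_t|\ge1$, then (6) and (11) give $z_t>R(t)/2$, so $g_t=1$. The walk is therefore deterministic and ends at a leaf $t$ with $\lambda_t'=1$.

If $t<2^h$, the walk turned left at node $t$, so $|z_t|<1$. But (6) gives $\zeta_t\ge\phi'(z_t)=1$, contradicting (11). Hence the walk ends at the last leaf. It turned right at node $2^h-1$, so $z_{2^h-1}>R_1/2\ge2$. ∎

**Proof of Lemma 5.3.** Choose $u'$ with $\|u_i'\|\le\beta_i$ and $E\,N(u')\ge\tau(\beta)/2>0$. Then $\|\bar u'\|>1$, so $N(u')\ge1$ always. Let $e=\bar u'/\|\bar u'\|$. Define a linear map $A$ by $Ae=e/\|\bar u'\|$ and $Av=100v$ for $v\perp e$. Put $u_i=Au_i'$. Then $\bar u=e$ and $\|u_i\|\le100\beta_i$.

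Let $j<N(u')$ and $0\ne v\in\operatorname{span}\{u_i':i\in U_j\}$. Write $v^\perp$ for the component of $v$ orthogonal to $e$. Then

$$1<\operatorname{dist}(\bar u',\mathbb Rv)=\|\bar u'\|\,\|v^\perp\|/\|v\|.$$

It follows that $|\langle Av,e\rangle|\le\|v\|/\|\bar u'\|<\|v^\perp\|\le\|Av\|/100$. Every vector of $V$ has the form $Av$, which proves the claim. ∎

**Proof of Lemma 5.4.**

(a) This follows from $\bar\omega=1$, $\bar u=e$, $W\ge0=W(0)$ and Lemma 5.1.

(b) Since $\bar\beta>1$, we have $\omega_i\le\beta_i$, so $\omega_iH$ satisfies the bounds. The sum in (7) is computed by the recursion (5) without the terms $q$ and $B_k$. Its leaf values and their first two derivatives are at most $C\beta_i$, because $\|u_i-\omega_ie\|\le101\beta_i$ and $R_1\le8$. By convexity, all its values are at most $C\beta_i$ in absolute value. In the analogue of (10), each derivative bound therefore grows by at most $C\beta_i/R_k$ at height $k$. Since $\sum_k1/R_k\le C$, both stay below $C\beta_i$.

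(c) Define $H_i^{[t]}$ by replacing $q(z_s)$ and $g_s$ with $0$ for all $s\ge t$. This changes nothing on the stated set.

A leaf $s>t$ lies in the right subtree of node $s-1\ge t$, so it now has weight zero. Since $t$ is odd, $|z_t|\le24$ and $\phi(z_t)=\langle O_te,\hat y_t\rangle$. The two contributions of leaf $t$ to (7) thus add up to $-\lambda_t'\langle O_tu_i,\hat y_t\rangle$. All weights and all other terms involve only $O_1,\dots,O_{t-1}$. ∎

**Proof of Theorem 5.5.** Let $O$ be a uniformly random isometric embedding and let $V$ be a fixed subspace. Given $O|_V$, the vector $O(e-\Pi_Ve)$ is uniform on a sphere of radius at most one, in a subspace of dimension at least $D-n$. Let $v$ be determined by $O|_V$ and by randomness independent of $O$. Conditionally on these, Chebyshev's inequality gives

$$\Pr\Big(|\langle Oe,v\rangle|\ge\|\Pi_Ve\|\,\|v\|+\tfrac14\Big)\le\frac{16\|v\|^2}{D-n}.\tag{12}$$

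We bound success probabilities on a random instance. Some fixed instance then satisfies the same bound.

*Step 1: the first term.* Let $\beta=G/(400\epsilon)$, and assume that $\tau(\beta)>0$. With $u',u,e$ from Lemma 5.3, set

$$f_i(x)=-4\epsilon\langle Ou_i,x\rangle,\qquad r(x)=\frac{4\epsilon^2}\Delta\|x\|^2.$$

Assumption 1 holds. A point $x$ is $\epsilon$-stationary only if $v=2\epsilon x/\Delta$ satisfies $\|v-Oe\|\le\frac14$. This requires $\|v\|\le\frac54$ and $\langle Oe,v\rangle\ge\frac34$.

Consider an algorithm with $N<\tau(\beta)/4$ rounds. Lemma 3.1(a) gives $\Pr(N(u')\le N)\le\frac12$, and this is trivial when $N=0$. Fix the algorithm's randomness, and fix batches with $N(u')>N$. The output is then a function of $O|_V$, where $\|\Pi_Ve\|\le1/100$. By (12), it succeeds with probability at most $\frac18$ when $D$ is large. The total success probability is at most $\frac58<\frac23$.

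*Step 2: scaling the chain.* Let $\epsilon'=400C_2\ell^{3/2}\epsilon$ and fix $s>0$. Put

$$\beta=\frac G{\epsilon'}\wedge sL,\qquad X=\frac\Delta{16C_2^2\epsilon^2s}.$$

We will show that $\mathcal N(\epsilon)\ge X\tau(\beta)/256$. Taking the supremum over $s$ then proves the theorem.

We may assume that $\tau(\beta)>0$, which implies $s\tilde L>1$. If $X<64$, the claim follows from Step 1, since $\beta\le G/(400\epsilon)$. Otherwise let $h=\lfloor\log_2X\rfloor$, so that $6\le h\le\ell$. Draw the $O_t$ independently and uniformly, and set

$$\rho=4C_2\epsilon s,\qquad f_i(x)=4\epsilon\rho\,H_i(x/\rho),\qquad r=0.$$

By Lemma 5.4, this instance satisfies Assumption 1:

- its gradient bounds are $4C_2\epsilon h^{3/2}\beta_i\le G_i$;
- its smoothness constants are $\beta_i/s\le L_i$;
- its initial gap is at most $16C_2^2\epsilon^2s2^h\le\Delta$.

By Lemma 5.2, every $\epsilon$-stationary point has $z_{2^h-1}>2$.

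*Step 3: stages.* Split the sequence of batches into consecutive stages. Each stage lasts $N(u')$ rounds, computed from its own batches. The lengths are independent and identically distributed, with mean at least $\tau(\beta)/2$. By Lemma 3.1(a), their variance is at most their squared mean.

Consider an algorithm with $N\le2^{h-3}\tau(\beta)$ rounds. By Chebyshev's inequality, $2^{h-1}$ stages finish within $N$ rounds with probability at most $4/2^{h-1}\le\frac18$. Fix batches for which they do not, and fix the algorithm's randomness. Treat the output as a query in round $N+1$. If round $j\le N+1$ belongs to stage $k$, put $t(j)=2k-1$. Then $t(j)\le2^h-1$.

*Step 4: simulation.* Consider a simulated run in which round $j$ is answered using the functions $H_i^{[t(j)]}$. Let $V_j$ be the span of the $u_i$ sampled in earlier rounds of the current stage. By Lemma 5.4(c), the queries of round $j$ are functions of $O_1,\dots,O_{t(j)-1}$ and $O_{t(j)}|_{V_j}$. By Lemma 5.3, $\|\Pi_{V_j}e\|\le1/100$.

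Apply (12) to each query, with $v=\hat y_t$ and $t\ge t(j)$. For $t=t(j)$, use $V=V_j$ and $\|\hat y_t\|\le24$. For $t>t(j)$, use $V=\{0\}$. In both cases,

$$\Pr\big(|z_t|\ge\tfrac12\big)\le\frac{144R_h^2}{D-n}.$$

There are at most $K(N+1)2^h$ such events. For large $D$, with probability at least $\frac78$ none of them occurs. In that case, Lemma 5.4(c) and induction on $j$ show that the simulated run equals the real run. Its output has $|z_{2^h-1}|<\frac12$ and so is not $\epsilon$-stationary.

The algorithm therefore succeeds with probability at most $\frac14$. Hence $\mathcal N(\epsilon)\ge2^{h-3}\tau(\beta)\ge X\tau(\beta)/16$. ∎

For $n=1$, we have $\tau(\beta)=1$ whenever $\beta>1$. Taking $s=2/L$ in Steps 2–4 gives the bounded-gradient statement of Section I, with $r=0$, whenever $G\ge2\epsilon'$ and $L\Delta/\epsilon^2\ge C$.

**Proof of Theorem 3.2.** The first lower bound follows from Theorem 5.5 and monotonicity. For each fixed $s$, we have $(G/\epsilon)\wedge sL=sL$ when $\epsilon$ is small. Thus $\Lambda(\epsilon)$ increases to $\Lambda_0$ as $\epsilon\to0$. The basic properties of $\tau$ give $\tilde L\le\Lambda_0\le\tilde L\tau_\infty$. Since $\ell^{3/2}\epsilon\to0$, the lower bound in (3) follows.

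For the upper bounds, run ProxSPAN with accuracy $\epsilon/3$ and simulated calibration. Stop it if it would use more than six times the bound (4). By Markov's inequality, it fails with probability at most $\frac19+\frac16<\frac13$.

The largest admissible $h$ gives $\mathcal J=1$ and $m\le C\ell$, which proves the first upper bound. For (3), choose $h$ with $\tau_\infty\le2^h<2\tau_\infty$, which is admissible for small $\epsilon$. The first term of (4) is then at most $2T\le C\tilde L\Delta/\epsilon^2\le C\Lambda_0\Delta/\epsilon^2$. The second is at most $C\log^2(2\tau_\infty)\Lambda_0\Delta/\epsilon^2$. ∎

## D. Comparison of Sampling Schemes

**Proof of Corollary 6.1.** With equal constants, $\Lambda(\epsilon)=L_0\sup_{1<\beta\le G_0/\epsilon}\tau(\beta\mathbf 1)/\beta$.

Consider any negatively correlated sampling with $p_i=b/n$. Since $e^x-1\ge\max\{x,x^2/2\}$, the variance in Lemma 3.1(c) is at most

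$$\min\Big\{\frac{2\beta^2}{jb},\ \frac{4\beta^2n}{(jb)^2}\Big\}.$$

This is at most $\frac12$ for $j=\lceil4\beta\min\{\beta,\sqrt n\}/b\rceil$. Markov's inequality and Lemma 3.1(a) give

$$\tau(\beta\mathbf 1)\le2+8\beta\min\{\beta,\sqrt n\}/b,\tag{13}$$

which proves the upper bound.

Taking $\beta=2$ gives $\Lambda(\epsilon)\ge L_0/2$. Lemma 3.1(d), with $m=\lfloor\min\{n,G_0^2/(16\epsilon^2)\}\rfloor$ and $k=b$, gives $\Lambda(\epsilon)\ge3L_0\sqrt m/(16b)$. Together these prove the lower bound. ∎

**Proof of Theorem 6.2.** By (2), it suffices to show that

$$\tau_{\mathbb S^-}(\beta/17)\le6\ln(4n)\,\tau,\qquad\text{where }\tau=\tau_{\mathbb S}(\beta).$$

If $\tau=0$, then $\bar\beta\le1$ and the claim is trivial. So assume that $\tau\ge1$.

Apply Lemma 4.1 to $\mathbb S$ with $J=1$, and fix a calibration with $\kappa\le6$. The random weights $\theta$ of Est satisfy $E[w^\top\Sigma w]\le6$ for all $\Sigma\in\mathcal K$. By Wald's identity, $\Pr(\theta_i\ne0)\le p_i\tau$. Split $[n]$ into

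$$I_1=\{i:p_i\tau>\tfrac12\},\qquad I_2=\{i\notin I_1:E\theta_i<\tfrac12\},\qquad I_3=[n]\setminus(I_1\cup I_2).$$

Taking $\Sigma=\mathbf 1_{I_2}\mathbf 1_{I_2}^\top$ and using Jensen's inequality gives $(\frac1n\sum_{I_2}\beta_i)^2\le24$. For $i\in I_3$, Cauchy–Schwarz gives

$$\operatorname{Var}\theta_i\ge(E\theta_i)^2\Big(\frac1{p_i\tau}-1\Big)\ge\frac1{8p_i\tau}.$$

Taking $\Sigma=I$ then gives $n^{-2}\sum_{I_3}\beta_i^2/p_i\le48\tau$.

Now let $\|u_i\|\le\beta_i$, and draw $j=\lceil2\tau\ln(4n)\rceil$ batches from $\mathbb S^-$. With probability at least $\frac34$ they cover $I_1$, so the contribution of $I_1$ to $\bar u$ lies in the sampled span.

Estimate the contribution of $I_2$ by zero, and that of $I_3$ by Lemma 3.1(c). The mean squared error is at most $24+96\tau/j\le72$. So the error exceeds $17$ with probability less than $\frac14$. Thus $\Pr(N(u/17)\le j)\ge\frac12$, and Lemma 3.1(a) gives $E\,N(u/17)\le2j\le6\tau\ln(4n)$. ∎

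**Proof of Theorem 6.3.**

*Construction.* Split $[n]$ into $b$ blocks of size $b$. For $j\ge1$, define $\mathbb S^{(j)}$ as follows.

1. Draw a list of $j$ independent uniform blocks.
2. Let each of $b$ tokens choose an entry of the list, independently and uniformly.
3. From each block $B$ that holds $N_B$ tokens, take a uniform subset of size $N_B$.

In $\mathbb S^{(\infty)}$, each token chooses its own independent uniform block instead. All these samplings have size $b$ and marginals $1/b$.

*Inclusion probabilities.* Let $1\le|I|=a\le\min\{k,b\}$ and $a_B=|I\cap B|$. Sets with $|I|>b$ are never contained in a batch. Writing $(x)_a$ for the falling factorial,

$$\Pr(I\subset S)=E\prod_B\frac{(N_B)_{a_B}}{(b)_{a_B}}=\frac{(b)_a}{\prod_B(b)_{a_B}}\,\Pr(\mathcal E).\tag{14}$$

Here $\mathcal E$ is the event that the first $a$ tokens land, in a fixed order, in the blocks of the elements of $I$.

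Group these $a$ tokens by the list entry they choose. A given partition into $a'$ groups has probability

$$\frac{(j)_{a'}}{j^a}=x^{a-a'}\prod_{i=1}^{a'-1}(1-ix),\qquad x=\frac1j.$$

Given the partition, the groups land in independent uniform blocks. So (14) is a polynomial in $x$ of degree less than $k$, and its value at $x=0$ is the probability under $\mathbb S^{(\infty)}$.

By Lagrange interpolation, there are numbers $\alpha_1,\dots,\alpha_k$, depending only on $k$, such that $\varphi(0)=\sum_j\alpha_j\varphi(1/j)$ for all polynomials $\varphi$ of degree less than $k$. In particular, $\sum_j\alpha_j=1$. Let $\alpha_j^\pm$ be their positive and negative parts, and put $\alpha=\sum_j\alpha_j^+$. The mixtures

$$\mathbb S_1=\frac1\alpha\Big(\mathbb S^{(\infty)}+\sum_j\alpha_j^-\mathbb S^{(j)}\Big),\qquad \mathbb S_2=\frac1\alpha\sum_j\alpha_j^+\mathbb S^{(j)}$$

are probability distributions. They agree on $\Pr(I\subset S)$ for all $|I|\le k$.

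*Complexities.* A batch of $\mathbb S_2$ meets at most $k$ blocks. Lemma 3.1(d) gives $\Lambda_0(\mathbb S_2)\ge3\sqrt b\,L_0/(16k)$.

By (14), $\mathbb S^{(\infty)}$ includes a pair with probability $b^{-2}$ within a block and $(b-1)/b^3$ across blocks. It is therefore negatively correlated, and (13) gives $\Lambda_0(\mathbb S^{(\infty)})\le10L_0$.

Under $\mathbb S_1$, a batch from $\mathbb S^{(\infty)}$ arrives every $\alpha$ rounds in expectation, and the other batches only enlarge the span. Hence $\Lambda_0(\mathbb S_1)\le10\alpha L_0$. Finally, $\tau_\infty\le\sum_i1/p_i=n^{3/2}$, and both claims follow from (3). ∎
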